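# POINTWISE UNIVERSAL UNBIASEDNESS OF LINEAR ESTIMATORS: A PROOF BY ONE SIGN CHANGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Pointwise Approximation Central Theorem of Vidal-Sanz (2004). It states that linear operators on $L_1(\mu)$, each bounded in measure, converge pointwise to the identity exactly when they do so on a dense set and are uniformly bounded in measure. The hard implication follows by changing one sign in a random series and taking expectations, with no category argument and no recursive construction. Convergence is understood almost uniformly, as in the defining formula of that paper. For ordinary almost everywhere convergence the same statement holds when $\mu$ is finite, and a localized one holds when $\mu$ is σ-finite.

**Keywords:** Banach Principle, Delta Estimators, Maximal Operator, Random Signs.

## 1. INTRODUCTION

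Let $\mu$ be a σ-finite Borel measure on $\mathbb{R}^d$, and let $X_1,X_2,\dots$ be independent observations with density $f\in L_1(\mu)$. A delta estimator and its mean have the form

$$\widehat f_n(x)=\frac1n\sum_{i=1}^n K_n(x,X_i),\qquad \alpha_nf(x)=\int K_n(x,z)f(z)\,\mu(dz),\tag{1}$$

where the smoothing parameter has been absorbed into $K_n$. Histograms, kernel estimators and orthogonal series estimators belong to this class; see Whittle (1958) and Walter and Blum (1979). The bias vanishes pointwise, whatever the density, when $\alpha_nf\to f$ almost everywhere for all $f\in L_1(\mu)$.

Vidal-Sanz (2004, Theorem 2) characterized this property by a maximal inequality together with convergence on a dense set. (The journal version is Vidal-Sanz (2005); we use the numbering of the working paper.) The result is a form of the principle of Banach (1926), for which see Garsia (1970) and Shapiro (2022). Litvinov (2014) studies the maximal operator for semifinite measures.

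The difficulty lies in showing that the maximal inequality is necessary. The standard argument goes back to Saks (1927). It shows that certain level sets are closed, finds a ball inside one of them by Baire's theorem, and moves that ball to the origin. Vidal-Sanz uses this method, and so does the recent treatment of Dobrick (2026, Lemma 2.4). An appeal to the closed graph theorem also rests on Baire's theorem. Gliding hump arguments (see Swartz, 1996) avoid it, but replace its recursive choice of balls by a recursive choice of terms. The very short argument of Sokal (2011), for operators with values in a normed space, is also recursive.

The aim of this paper is to remove that construction. We select one nearly extremal function for each level, with no relation between the choices, and add them with random signs. A single inequality then bounds the worst case over the unit ball by an average over the signs, and the average tends to zero by bounded convergence. For the operators in (1), the proof does not even use continuity.

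The ingredients have a history. Stein (1961) and Sawyer (1966) used random signs to derive weak type inequalities under commutation hypotheses; see Weber (2016) for a survey. Changing signs in a symmetric series is a standard device (Kahane, 1985), and the triangle inequality that we apply to the two signs is the one in Sokal's lemma. Closest in spirit is the use of coin-tossing measure in automatic continuity (Christensen, 1972; Rosendal and Suarez, 2024), where it is combined with theorems of Steinhaus–Weil type that we do not need. Statisticians will also recognize the hypercube arguments of Assouad (1983) and Devroye (1983). Our contribution is the short proof assembled from these ideas. The theorem is not new, and our proof of its sufficiency half is the classical one.

Section 2 proves the theorem. Section 3 recovers its application to density estimation.

## 2. POINTWISE UNIVERSAL UNBIASEDNESS

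Let $\{\alpha_n\}$ be linear maps from $L_1(\mu)$ into the a.e. finite measurable functions, taken modulo null sets. We write $\|\cdot\|$ for the $L_1$ norm and set

$$Mf=\sup_n|\alpha_nf|,\qquad R_nf=\sup_{j\ge n}|\alpha_jf-f|.$$

Then $M(f\pm g)\le Mf+Mg$ and $M(cf)=|c|Mf$ a.e. We call $\alpha_n$ a *kernel operator* if it is given by (1), with $K_n$ jointly measurable and the integral absolutely convergent for a.e. $x$, for each $f\in L_1(\mu)$.

**Definition 1** ***Modes of convergence.*** *We say that $\alpha_nf\to f$ almost everywhere (a.e.) if $R_nf\to0$ outside a null set, and almost uniformly (a.u.) if*

$$\lim_{n\to\infty}\mu(R_nf>\delta)=0\qquad\text{for all }\delta>0.\tag{2}$$

Since $R_nf$ decreases in $n$, a.u. convergence implies a.e. convergence, and the two coincide for finite $\mu$. Vidal-Sanz gives (2) as the formula defining a.e. convergence. The notions differ for infinite measures, so we treat both.

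**Definition 2** ***Boundedness in measure.*** *The operator $\alpha_n$ is bounded in measure if $\sup_{\|f\|\le1}\mu(|\alpha_nf|>t)\to0$ as $t\to\infty$. The sequence $\{\alpha_n\}$ is uniformly bounded in measure if $\sup_{\|f\|\le1}\mu(Mf>t)\to0$ as $t\to\infty$.*

By scaling, these conditions say that $\alpha_nh\to0$, respectively $Mh\to0$, in measure as $\|h\|\to0$.

**Theorem 1** ***From individual to uniform bounds.*** *Let the $\alpha_n$ be all kernel operators, or all bounded in measure. Assume that*

$$\lim_{t\to\infty}\mu(Mf>t)=0\qquad\text{for each }f\in L_1(\mu).\tag{3}$$

*Then $\{\alpha_n\}$ is uniformly bounded in measure.*

**Proof.**

Put $D_t(f)=\min\{1,\mu(Mf>t)\}$, and take any sequence $\{f_k\}_{k\ge1}$ with $\|f_k\|\le1$. With independent fair signs $r_k=\pm1$, define

$$F=\sum_{k\ge1}r_k2^{-k}f_k\in L_1(\mu).$$

Let $F_k$ be the same series with $r_k$ replaced by $-r_k$. As $F-F_k=\pm2^{1-k}f_k$, we have $2^{1-k}Mf_k\le MF+MF_k$. So wherever $Mf_k>k2^k$, one of $MF$ and $MF_k$ exceeds $k$. Since $F$ and $F_k$ have the same distribution,

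$$D_{k2^k}(f_k)\le E\left[D_k(F)+D_k(F_k)\right]=2E\left[D_k(F)\right]\longrightarrow0,\tag{4}$$

by (3) and bounded convergence. Choosing each $f_k$ so that $D_{k2^k}(f_k)\ge\frac12\sup_{\|f\|\le1}D_{k2^k}(f)$ gives the conclusion, because $D_t$ decreases in $t$.

It remains to check that $D_t(F)$ is a measurable function of $r=(r_k)$.

*Kernel operators.* Take versions of the $f_k$ with $\sum2^{-k}|f_k|<\infty$ everywhere. Then $F$ is jointly measurable in $(r,z)$. By the Fubini–Tonelli theorem, each $\alpha_nF$ (set to zero where the integral does not converge absolutely) is jointly measurable in $(r,x)$. Hence $\mu(MF>t)$ is measurable in $r$.

*Operators bounded in measure.* The map $r\mapsto F$ is continuous, so it suffices that $g\mapsto\mu(Mg>t)$ be lower semicontinuous. If $g_j\to g$ in $L_1(\mu)$, then

$$\mu\Big(\max_{n\le N}|\alpha_ng|>t+\tfrac1N\Big)\le\mu(Mg_j>t)+\sum_{n\le N}\mu\Big(|\alpha_n(g-g_j)|>\tfrac1N\Big).$$

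The finite sum vanishes as $j\to\infty$. Letting $N\to\infty$ afterwards gives $\mu(Mg>t)\le\liminf_j\mu(Mg_j>t)$. ■

The next result contains Theorem 2 of Vidal-Sanz (2004), with convergence defined by (2).

**Theorem 2** ***Pointwise approximation.*** *Consider the conditions:*

1. *$\{\alpha_n\}$ is uniformly bounded in measure.*
2. *$\alpha_ng\to g$ a.u. for every $g$ in some dense set $\mathcal G\subset L_1(\mu)$.*

*Together they imply that $\alpha_nf\to f$ a.u. for every $f\in L_1(\mu)$. This implication also holds with a.e. in place of a.u. in both hypothesis and conclusion.*

*Conversely, let the $\alpha_n$ be all bounded in measure, or all kernel operators with values in $L_1(\mu)$. If $\alpha_nf\to f$ a.u. for every $f\in L_1(\mu)$, then Conditions 1 and 2 hold.*

**Proof.**

*Part I: Sufficiency.* Fix $f$ and $\varepsilon,\delta>0$. By Condition 1 and Markov's inequality, some $g\in\mathcal G$ is so close to $f$ that the set $B=\{M(f-g)+|f-g|>\delta\}$ has measure at most $\varepsilon$. For all $n$,

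$$R_nf\le R_ng+M(f-g)+|f-g|\le R_ng+\delta\qquad\text{a.e. outside }B.\tag{5}$$

In the a.u. case this gives $\limsup_n\mu(R_nf>2\delta)\le\varepsilon$. In the a.e. case it gives $\mu(\lim_nR_nf>\delta)\le\varepsilon$. As $\varepsilon$ and $\delta$ are arbitrary, both claims follow.

*Part II: Necessity.* Condition 2 holds with $\mathcal G=L_1(\mu)$. For any $f$ and $n$,

$$Mf\le R_nf+|f|+\sum_{j<n}|\alpha_jf|.$$

Each term $h$ after the first satisfies $\mu(h>t)\to0$ as $t\to\infty$, by boundedness in measure or by Markov's inequality. Therefore $\lim_{t\to\infty}\mu(Mf>t)\le\mu(R_nf>1)$. Letting $n\to\infty$ yields (3), and Theorem 1 gives Condition 1. ■

This completes the proof of the central theorem. Inequality (4) does the work of Baire's theorem and of the passage from a ball to the origin. The only topological step kept from the category proof is the semicontinuity check, which here serves just to define an expectation. For the operators that come from delta estimators, Fubini's theorem replaces that step too.

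One reading of the theorem is still to be discussed: necessity under ordinary a.e. convergence when $\mu$ is infinite. In general it is false.

**Example 1** *Let $\mu$ be Lebesgue measure on $\mathbb R$, let $I_A$ denote the indicator of $A$, and put*

$$\alpha_nf=f+nI_{[n,n+1)}\int f\,d\mu.$$

*Each $\alpha_n$ is bounded on $L_1(\mu)$, and $\alpha_nf(x)=f(x)$ once $n>x$. Yet for any density $f$ we have $Mf\ge n$ on $[n,n+1)$, so $\mu(Mf>t)=\infty$ for all $t$.*

The correct statement for that reading is local, and it has the same proof.

**Corollary 1** ***Ordinary almost everywhere approximation.*** *Let the $\alpha_n$ be all kernel operators, or all bounded in measure. Then $\alpha_nf\to f$ a.e. for every $f\in L_1(\mu)$ if and only if this holds on a dense set and $\{I_A\alpha_n\}$ is uniformly bounded in measure whenever $\mu(A)<\infty$.*

**Proof.**

Convergence a.e. makes $Mf$ finite a.e. Hence $\mu(I_AMf>t)\to0$ when $\mu(A)<\infty$, and Theorem 1 applies to $\{I_A\alpha_n\}$. Conversely, the local bound allows us to arrange $\mu(A\cap B)\le\varepsilon$ in (5). Thus $R_nf\to0$ a.e. on $A$, and countably many such sets cover $\mathbb R^d$. ■

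The proof of Vidal-Sanz passes through a dense $G_\delta$ set of bad functions (Theorem 1 of that paper). We did not need such a set, but one can be obtained afterwards, still without Baire's theorem.

**Corollary 2** ***Density of bad functions.*** *Let the $\alpha_n$ be bounded in measure, but not uniformly. Then, for some $\varepsilon>0$,*

$$\mathcal C=\{f:\mu(Mf>k)>\varepsilon\text{ for all }k\in\mathbb N\}$$

*is a dense $G_\delta$ set. If $\mu$ is finite, then $\mu(Mf=\infty)\ge\varepsilon$ for all $f\in\mathcal C$.*

**Proof.**

By Theorem 1 there are $h$ and $\varepsilon>0$ with $\mu(Mh>t)>2\varepsilon$ for all $t$. The set $\mathcal C$ is a $G_\delta$ by lower semicontinuity. If $f+ah$ and $f+bh$ both lay outside $\mathcal C$, with $a\ne b$, then $\mu(|a-b|Mh>2k)\le2\varepsilon$ for large $k$, which is impossible. So $\mathcal C$ omits at most one point of each line parallel to $h$, and is therefore dense. The last claim follows from continuity of $\mu$ from above. ■

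The working paper states its dichotomy for every $\varepsilon>0$. That quantifier has to be weakened, as one sees by taking $\mu$ finite and $\varepsilon\ge\mu(\mathbb R^d)$.

## 3. POINTWISE CONSISTENCY OF DELTA ESTIMATORS

For completeness we recover the statistical application. The kernel conditions below are implied by those of Vidal-Sanz (2004, Theorem 3), and the growth rate is the one in Examples 7–9 there. The argument follows that paper.

**Proposition 1** ***Sufficient conditions for consistency.*** *Let $\mu$ be finite on bounded sets, and let $\{\alpha_n\}$ be kernel operators, uniformly bounded in measure. Assume that, for a.e. $x$:*

1. $\int K_n(x,z)\,\mu(dz)\to1$;
2. $C(x):=\sup_n\int_{|x-z|<1}|K_n(x,z)|\,\mu(dz)<\infty$;
3. $\int_{|x-z|>\delta}|K_n(x,z)|\,\mu(dz)\to0$ *for every rational $\delta>0$.*

*Then $\alpha_nf\to f$ a.e. for all $f\in L_1(\mu)$. Suppose also that $b_n(x)=\operatorname{ess\,sup}_z|K_n(x,z)|$ satisfies $b_n(x)^2(\log n)/n\to0$ a.e. Then, for every density $f$ and a.e. $x$, $\widehat f_n(x)\to f(x)$ almost surely.*

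**Proof.**

Let $g$ be continuous with compact support and modulus of continuity $\omega$. For rational $\delta\in(0,1)$,

$$|\alpha_ng(x)-g(x)|\le C(x)\,\omega(\delta)+2\|g\|_\infty\int_{|x-z|>\delta}|K_n(x,z)|\,\mu(dz)+\|g\|_\infty\Big|\int K_n(x,z)\,\mu(dz)-1\Big|.$$

Letting $n\to\infty$ and then $\delta\to0$ shows that $\alpha_ng\to g$ a.e. Such functions are dense in $L_1(\mu)$ because $\mu$ is finite on bounded sets. The a.e. form of Theorem 2 now gives the first claim.

The inequality of Hoeffding (1963), for independent variables with values in $[-b_n(x),b_n(x)]$, reads

$$\Pr\big(|\widehat f_n(x)-\alpha_nf(x)|>\eta\big)\le2\exp\{-n\eta^2/(2b_n(x)^2)\}.$$

This bound is summable in $n$ for each $\eta>0$, and the Borel–Cantelli lemma gives the second claim. ■

The assumption on $\mu$ is implicit in the working paper, which also uses the density of continuous functions with compact support. It cannot simply be omitted.

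**Example 2** *Let $\mu$ be counting measure on $\mathbb Q\subset\mathbb R$, and let $K_n(x,z)$ be $1$ if $z=x+1/n$ and $0$ otherwise. Then $Mf\le\|f\|$ a.e., and the three kernel conditions hold. But $f=I_{\{0\}}$ has $\alpha_nf(0)=0\ne f(0)$ for all $n$.*
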